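# Delay Limits of Coded Distributed Caching with Infrequent List Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the download delay of coded caching in mobile devices can be reduced when the base station announces the list of storage nodes only occasionally. Devices enter and leave a cluster as in the Poisson model of Piemontese and Graell i Amat. We allow any code and any causal update rule, and constrain the mean storage in the cluster and the mean time $\Delta$ between updates, measured in mean sojourn times. The cost is the fraction of requested data that the base station must supply, which is the normalized delay in the limit of fast device-to-device links. For a fixed library and storage proportional to $e^\Delta$, we determine the minimum cost up to $o(1/\Delta)$ as $\Delta\to\infty$. It is attained by maximum distance separable (MDS) codes on about $e^{\Delta-\gamma}$ nodes, where $\gamma$ is Euler's constant, with an update only when the list has run empty. We also prove that the storage overhead needed to make the cost arbitrarily small is $e^{\Delta-\gamma}+2+O(e^{-\Delta})$, whereas periodic updates need $e^\Delta$.

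## I. Introduction

Caching popular files near the users shortens downloads and relieves the base station (BS) [2]. If the caches are mobile devices, content is fetched by device-to-device (D2D) communication, and a user must know which nearby devices hold it. This knowledge becomes stale as the devices move.

Piemontese and Graell i Amat [1] modeled this effect with a list of storage nodes that the BS broadcasts every $\Delta$ time units. They computed the delay of MDS-coded caching and observed that, at a fixed code rate, longer codes perform better. Periodic repair was analyzed in a similar model in [3]. In [4], the codes were optimized for a network without stale lists, and *maximal spreading*, in which every device stores a small piece, was found numerically to be optimal. The allocation that minimizes the time to collect a file was studied in [5]. Repair triggered by departures was analyzed for given codes in [6], and replicas were combined with coded fragments in [7] to reduce repair traffic. To our knowledge, no bound over all codes and all update rules has been given for the model of [1].

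In this paper, we prove such bounds and match them for long update intervals. The constraints are the mean storage per cluster, which is the quantity held fixed in the equal-rate comparisons of [1], and the mean number of broadcasts per time unit.

- Theorem 1 gives the optimal tradeoff as $\Delta\to\infty$, for a fixed library with arbitrary popularities and storage proportional to $e^\Delta$. About $e^{\Delta-\gamma}$ storage nodes attain it, whatever the constant of proportionality. Maximal spreading is strictly suboptimal in this limit unless it already removes all BS traffic.
- Theorem 2 gives the storage overhead at which BS traffic can be made arbitrarily small, up to an additive $O(e^{-\Delta})$. Adaptive updates asymptotically save the fraction $1-e^{-\gamma}\approx44\%$ of the storage that periodic updates need. Even a BS that knows the future cannot save more.

The main step of the converse reduces an arbitrary code to an MDS code by repeatedly merging the least useful nodes into others. This is a version of the paste-all model of coarsening [8], and the logarithmic transform that linearizes it is due to Gallay and Mielke [9]; see also [10]. Algebraically, it is Lazard elimination. Our contribution is its use as an extremal argument for codes and update rules. Lemma 1 adapts the converse for priority encoding and multilevel diversity coding [11], [12]. Lemma 5 uses the "new better than used" property of first-passage times [13].

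Section II gives the model and Section III treats periodic updates. Sections IV and V contain the two theorems, Section VI evaluates them, and Section VII concludes.

*Notation.* Entropy in bits is $H(\cdot)$, the $j$th harmonic number is $\mathcal H_j$, and $a^+=\max\{a,0\}$. For $a>0$ we use
$$
\operatorname{Ein}(a)=\int_0^1(1-e^{-ap})\frac{dp}{p},\qquad 0\le \operatorname{Ein}(a)-\gamma-\ln a\le \frac{e^{-a}}a. \tag{1}
$$
If a Poisson number of nodes with mean $a$ have independent unit exponential lifetimes, the last one leaves after mean time $\operatorname{Ein}(a)$.

## II. System Model

We consider one cluster and scale time so that the departure rate $\mu$ of [1] equals $1$. The library consists of independent uniform $B$-bit files $W_1,\dots,W_Z$, requested with probabilities $z_f>0$.

*Data allocation and coding strategy.* A placement has $n$ types of storage nodes. A node of type $i$ holds an arbitrary function $C_i$ of the library, of at most $s_iB$ bits. The size of a multiset $S$ of types is the sum of its $s_i$, and its *deficit* is
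$$
D(S)=\frac1B\sum_f z_f H(W_f\mid C_i,\ i\in S).
$$
The deficit is nonincreasing in $S$, and $D(\emptyset)=1$.

*Arrival-departure model.* Nodes of type $i$ arrive as a Poisson process of rate $\nu_i$ and stay for unit exponential times, all independently. The cluster is stationary. Its mean number of storage nodes is $n_c=\sum_i\nu_i$, and its mean storage is $R=\sum_i\nu_is_i$ files. There is no separate limit per device.

We write $P_p$ for a Poisson multiset with intensities $p\nu_i$. The nodes present throughout a given interval of length $u$ are distributed as $P_{e^{-u}}$.

*List update.* An update, the first of which occurs at time $0$, lists all storage nodes then in the cluster. Update times are stopping times of the node process, possibly randomized, and are independent of the file contents. A rule has *mean interval at least $\Delta$* if the expected number of updates in $[0,t]$ is at most $t/\Delta+o(t)$. We denote by $L_t$ the listed nodes still present at time $t$.

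*Data delivery.* Requests form an independent Poisson process of rate $\omega_c$. Unlike [1], we assume that requesters have no cache of their own. A request at time $t$ may use the nodes of $L_t$, and the BS supplies the rest. A whole file takes time $T_{\rm ref}$ from the BS and $\tau$ over D2D links. The *BS share* is
$$
\beta=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E D(L_u)\,du .
$$
Let $\beta^*(R,\Delta)$ be its infimum over all $B$, all placements with storage at most $R$, and all rules with mean interval at least $\Delta$. Let $\beta_{\rm per}(R,\Delta)$ be the infimum for updates with period $\Delta$.

In an *even placement*, $\nu_i=n_c/n$ and every type holds a rational fraction $x_f$ of file $f$, in the form of its own symbols of an MDS code. Then $j$ nodes of distinct types have deficit $\sum_fz_f(1-jx_f)^+$. At any given time, the cluster contains a repeated type with probability at most $n_c^2/(2n)$. Our constructions let $n\to\infty$, so we omit this term.

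## III. Download Delay and Periodic Updates

We first relate $\beta$ to the average download delay $\overline T_{\rm dw}$.

**Proposition 1.** *Every scheme has $\overline T_{\rm dw}\ge\beta T_{\rm ref}$. If the nodes hold distinct symbols of one MDS code per file, the download protocol of [1] achieves*
$$
\overline T_{\rm dw}\le\beta T_{\rm ref}+\tau\bigl(1+(\omega_c+3)T_{\rm ref}\bigr).
$$

*Proof.* The message of the BS and the contents of $L_t$ determine the requested file. The message therefore has mean length at least $BD(L_t)$, which gives the lower bound.

The protocol of [1] reads symbols serially for at most time $\tau$. It turns to the BS early if the D2D link is busy, if the requester leaves, or if a node leaves while being read. These events have probabilities at most $\omega_c\tau$, $\tau$ and $\tau$. Nodes that leave before being read remove an expected fraction at most $\tau$ of the file. ∎

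The next lemma disposes of coding across files. We state it for groups of nodes, as Section IV requires. Sums of multisets denote unions with multiplicity.

**Lemma 1.** *Let $G_1,G_2,\dots$ be i.i.d. random multisets of mean size at most $x$. There are $x_f\ge0$ with $\sum_fx_f\le x$ such that, for all $j\geq0$,*
$$
\mathbb E D(G_1+\dots+G_j)\ge\sum_fz_f(1-jx_f)^+ .
$$

*Proof.* Let $C^{(j)}$ be the contents of the first $j$ groups. Information quantities are computed for fixed groups and then averaged. Put $g_f(j)=\mathbb E I(W_f;C^{(j)})/B\le1$, and let $x_f=\max_{j\ge1}g_f(j)/j$ be attained at $j_f$. The displayed inequality follows, and it remains to bound $\sum_f x_f$.

Order the files so that $1=j_0\le j_1\le\dots\le j_Z$, and put $e_f(j)=\mathbb EH(C^{(j)}\mid W_1,\dots,W_f)/B$. By submodularity and exchangeability, $e_f$ is concave with $e_f(0)=0$. Since the files are independent, $e_{f-1}(j)\ge e_f(j)+g_f(j)$. Hence
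$$
\frac{e_{f-1}(j_{f-1})}{j_{f-1}}\ge\frac{e_{f-1}(j_f)}{j_f}\ge x_f+\frac{e_f(j_f)}{j_f}.
$$
Summing over $f$ gives $\sum_fx_f\le e_0(1)\le x$. ∎

**Proposition 2.** *For all $R$ and $\Delta$,*
$$
\beta_{\rm per}(R,\Delta)=\min_{\rho_f\ge0,\ \sum\rho_f\le R}\ \frac1\Delta\sum_fz_f\int_0^\Delta(1-\rho_fe^{-u})^+du. \tag{2}
$$
*This value is approached by maximal spreading, that is, by even placements with $n_c\to\infty$ and $n_cx_f\to\rho_f$. In that limit, no rule with mean interval at least $\Delta$ does better.*

*Proof.* A periodic list of age $u$ consists of a Poisson number of i.i.d. nodes, with mean $n_ce^{-u}$. Lemma 1 and Jensen's inequality give the lower bound in (2), with $\rho_f=n_cx_f$.

Under maximal spreading, the deficit of the nodes present throughout $[t-u,t]$ tends in probability to $\sum_fz_f(1-\rho_fe^{-u})^+$. By monotonicity, the convergence is uniform in $u$. Under any admissible rule, the age of the list is at most $u$ for a fraction at most $u/\Delta$ of the time. The periodic rule attains this bound for every $u\le\Delta$, which proves both remaining claims. ∎

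Thus long MDS codes and periodic updates are each optimal given the other. An improvement on (2) must change both.

## IV. Adaptive Updates

The following lemma compares an arbitrary placement with an even placement on $N$ nodes.

**Lemma 2.** *Consider a placement with storage $R$. Let $N,\kappa,\eta>0$ and $q=N/(N+\kappa)$. There are $\theta\in[0,1]$ and $x_f\ge0$ with $\sum_fx_f\le R/N$ such that*
$$
\int_0^\infty e^{-\kappa p}\,\mathbb E\bigl(\theta-D(P_p)\bigr)^+\frac{dp}p
\le\theta\ln\Bigl(1+\frac N\kappa\Bigr)-\sum_fz_f\sum_{j\ge1}q^j\Bigl(\frac1j-x_f\Bigr)^++\eta. \tag{3}
$$

*Proof.* Adding types with empty caches does not affect the claim, so assume $n_c>N$. Identify a measure on nonempty multisets with a power series having one variable per type. Products then correspond to independent unions. For a measure $F$ of mass less than one, let
$$
\Lambda(F)=-\ln(1-F)=\sum_{j\ge1}F^j/j,
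$$
and let $\langle F\rangle$ be the integral of the size under $F$.

Let $F_0$ give mass $\nu_i/(n_c+\kappa)$ to $\{i\}$, so that its total mass is $q_0=n_c/(n_c+\kappa)>q$. For $j\ge1$,
$$
\int_0^\infty e^{-\kappa p}\Pr\{|P_p|=j\}\frac{dp}p=\frac{q_0^j}j .
$$
The empty multiset contributes nothing to (3). The left side of (3) therefore equals $\int(\theta-D)^+d\Lambda(F_0)$.

Fix a large integer $J$. Define $\alpha$ by $(1-\alpha)^J=(1-q_0)/(1-q)$, and put $q_r=(q_{r-1}-\alpha)/(1-\alpha)$. Then $\alpha=O(1/J)$ and $q_r$ decreases to $q_J=q>0$. In particular, $\alpha<q_{r-1}$ for $r\le J$.

For $r=1,\dots,J$, let $A_r\le F_{r-1}$ be a part of mass $\alpha$ on which $D$ is largest, splitting an atom if necessary. Let $\theta_r$ be the minimum of $D$ on its support; $D$ takes only finitely many values. Merge this part into the rest by setting
$$
F_r=(F_{r-1}-A_r)\sum_{j\ge0}A_r^j .
$$
This is a nonnegative measure of mass $q_r$. Merging cannot increase the deficit, so $D\le\theta_r$ on the support of $F_r$, and the $\theta_r$ are nonincreasing. Take $\theta=\theta_J$. Then $D\le\theta$ on the support of $F_J$, and $D\ge\theta$ on the support of every $A_r$.

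Since $1-F_{r-1}=(1-F_r)(1-A_r)$, we have
$$
\Lambda(F_0)=\Lambda(F_J)+\sum_{r=1}^J\Lambda(A_r).
$$
The linear term of $\Lambda(A_r)$ contributes nothing to the integral of $(\theta-D)^+$. The higher terms contribute $O(J\alpha^2)$ in total, which is at most $\eta$ for large $J$. With $G_1,G_2,\dots$ i.i.d. of law $F_J/q$,
$$
\int(\theta-D)^+d\Lambda(F_J)=\theta\ln\frac1{1-q}-\sum_{j\ge1}\frac{q^j}j\,\mathbb ED(G_1+\dots+G_j). \tag{4}
$$

Finally, $(1-\alpha)\langle F_r\rangle=\langle F_{r-1}\rangle-(1-q_r)\langle A_r\rangle$. Hence $\langle F_r\rangle/(1-q_r)$ is nonincreasing, and its initial value is $R/\kappa$. The mean size of $G_1$ is thus at most $R(1-q)/(\kappa q)=R/N$. Applying Lemma 1 to (4) gives (3). ∎

The optimal and the periodic tradeoffs are governed by a sum and an integral, respectively:
$$
m(x)=\sum_{j\ge1}\Bigl(\frac1j-x\Bigr)^+,\qquad
m_{\rm per}(x)=\int_1^\infty\Bigl(\frac1u-e^{-\gamma}x\Bigr)^+du .
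$$
Let
$$
\Psi(x)=\min\Bigl\{\sum_fz_f\,m(x_f):x_f\ge0,\ \sum_fx_f\le x\Bigr\},
$$
and define $\Psi_{\rm per}$ in the same way from $m_{\rm per}$.

**Lemma 3.** *Fix the popularities and $x>0$. Every scheme with storage at most $xe^{\Delta-\gamma}$ and mean interval at least $\Delta$ satisfies $\Delta\beta\ge\Psi(x)-o(1)$ as $\Delta\to\infty$, uniformly over the schemes.*

*Proof.* See Appendix A. ∎

For the constructions, we call certain storage nodes *anchors* and let $a>2$ be their mean number in the cluster. The *exhaustion rule* updates as soon as all listed anchors have left and time $t_{\min}=-\ln(1-1/a)$ has passed since the previous update.

**Lemma 4.** *The exhaustion rule has mean interval at least $\gamma+\ln a-1/a-O(a^{-2})$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Fix $Z$, the popularities and $x>0$, and let $R=xe^{\Delta-\gamma}$. Then*
$$
\lim_{\Delta\to\infty}\Delta\,\beta^*(R,\Delta)=\Psi(x),\qquad
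\lim_{\Delta\to\infty}\Delta\,\beta_{\rm per}(R,\Delta)=\Psi_{\rm per}(x).
$$
*The first limit is approached by even placements with $n_c=e^{\Delta-\gamma}+2$, under the exhaustion rule with all storage nodes as anchors.*

*Proof.* Lemma 3 gives the lower bound on $\beta^*$. For the upper bound, take positive rationals $x_f$ slightly below a minimizer in $\Psi(x)$. For large $\Delta$, the storage constraint holds, and the mean interval is at least $\Delta$ by Lemma 4.

Between two updates, the expected time with exactly $j\ge1$ listed nodes present is at most $1/j$. The list is empty for at most time $t_{\min}$. Hence $\Delta\beta\le\sum_fz_fm(x_f)+t_{\min}$. Since $t_{\min}\to0$ and $m$ is continuous on $(0,\infty)$, the first limit follows.

For the second, put $\rho_f=x_fe^{\Delta-\gamma}$ and $v=e^{\Delta-u}$ in (2). The integral becomes $\int_1^{e^\Delta}(1/v-e^{-\gamma}x_f)^+dv$. These continuous functions increase to $m_{\rm per}(x_f)$, so their minima over the compact set of allocations converge. ∎

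The function $m$ is convex, with slope $-k$ on $(1/(k+1),1/k)$. Hence, for any $c>0$, the code dimensions $k_f=\lceil c/z_f\rceil$ give a minimizer $x_f=1/k_f$ for $x=\sum_f1/k_f$.

**Corollary 1.** *For $0<x<e^\gamma Z$,*
$$
0<\Psi_{\rm per}(x)-\Psi(x)\le\gamma-1+e^{-\gamma}\approx0.139 .
$$
*The upper bound is attained for equal popularities at $x=Z$. Moreover, $\Psi(x)=0$ for $x\ge Z$.*

*Proof.* For the inequalities, it suffices to show that $d=m_{\rm per}-m$ satisfies $0<d\le d(1)=\gamma-1+e^{-\gamma}$ on $(0,e^\gamma)$. This is clear on $[1,e^\gamma)$, where $m=0$. On $[1/(k+1),1/k]$,
$$
d(x)=\gamma-1-\ln x+(k+e^{-\gamma})x-\mathcal H_k .
$$
This function is convex and at least $\gamma+\ln(k+e^{-\gamma})-\mathcal H_k$, which exceeds $0.02$ for $k=1$. For $k\ge2$, the bounds $0<\mathcal H_k-\gamma-\ln(k+\frac12)<1/(24k^2)$ of [14] show that it is positive and that $d(1/k)<0.07$. The remaining claims follow from $m(1)=0$ and the convexity of $m_{\rm per}$. ∎

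## V. Storage for a Vanishing BS Share

By Proposition 1, an unbounded speed-up $T_{\rm ref}/\overline T_{\rm dw}$ at fixed $R$ and $\Delta$ requires $\beta^*(R,\Delta)=0$. We therefore define the critical overhead
$$
\rho^*(\Delta)=\inf\{\rho:\beta^*(Z\rho,\Delta)=0\}.
$$
By (2), its periodic counterpart is exactly $e^\Delta$. Theorem 1 does not determine $\rho^*$, because it neglects shares of order $o(1/\Delta)$.

In the converse, each node receives a weight in $[0,1]$. A node is *light* if its weight is at most $1/2$, and *heavy* otherwise. The *lifetime* of a set of nodes is the first time at which its surviving weight is below $1$.

**Lemma 5.** *A fixed set of total weight $Q$, of which $Q_\ell$ is on light nodes, has a lifetime $T$ that satisfies, with $0/0=0$,*
$$
\mathbb Ee^{-T}\ge\frac1{Q+1},\qquad
\mathbb ET\le\gamma+\ln(Q+1)-\frac{Q_\ell^2}{22Q^2}.
$$

*Proof.* See Appendix C. ∎

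**Lemma 6.** *If $\beta^*(Z\rho,\Delta)=0$, then $\Delta\le\gamma+\ln(\rho+2)+1$ and, for large $\rho$,*
$$
\Delta\le\gamma+\ln\rho-2/\rho+O(\rho^{-2}).
$$
*This remains true if the update rule may depend on future arrivals and departures.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *For every library with positive popularities, as $\Delta\to\infty$,*
$$
\rho^*(\Delta)=e^{\Delta-\gamma}+2+O(e^{-\Delta}).
$$

*Proof.* The first bound of Lemma 6 gives $1/\rho=O(e^{-\Delta})$. Exponentiating the second gives $e^{\Delta-\gamma}\le\rho-2+O(1/\rho)$. This proves the lower bound.

For the upper bound, use the exhaustion rule with two kinds of nodes. The anchors hold the whole library. By Lemma 4, some $a=e^{\Delta-\gamma}+1+O(e^{-\Delta})$ gives mean interval at least $\Delta$. The other nodes, of mean number $ka/(a-1)$, hold one symbol per file of an MDS code of dimension $k$. The overhead is $a+a/(a-1)$ for every $k$.

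If $L_t$ contains an anchor, its deficit is zero. Otherwise the last update is less than $t_{\min}$ old, so $L_t$ contains every node present throughout $[t-t_{\min},t]$. The number $X$ of such non-anchor nodes is Poisson with mean $k$. Thus
$$
\beta\le\mathbb E(1-X/k)^+\le\frac1{2\sqrt k},
$$
which tends to zero as $k\to\infty$. ∎

## VI. Numerical Results

For equally popular files, $\Psi(x)=m(x/Z)$ and $\Psi_{\rm per}(x)=m_{\rm per}(x/Z)$. The limits in Theorem 1 take the following values.

| $x/Z$ | $1/5$ | $1/3$ | $1/2$ | $1$ | $3/2$ |
|---|---|---|---|---|---|
| Best periodic scheme | 1.299 | 0.863 | 0.551 | 0.139 | 0.014 |
| Best scheme | 1.283 | 0.833 | 0.500 | 0 | 0 |

Long MDS codes with periodic updates are therefore nearly optimal when storage is scarce. They lose an unbounded factor in BS share for $1\le x/Z<e^\gamma$.

The gain is already large at moderate sizes. Take equal popularities, $R=20Z$ and $\Delta=3.49$. By (2), every periodic scheme has $\beta>0.0298$, and hence a speed-up below $34$.

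Now place the whole library on $20$ nodes on average, and use the exhaustion rule with $t_{\min}$ changed to $\ln2$. In the recursion of Appendix B, we then have $w_r\ge1/2$ and $\mathbb E(1-w_{r+1})\le(1+2\mathbb E(1-w_r))/20$. It follows that $\mathbb E(1-w_r)\le1/18$, so the mean interval is at least $\gamma+\ln20-(2\ln2)/18>3.49$. The list is empty only if no storage node was present throughout the last $\ln2$ time units, so $\beta\le e^{-10}$. With the values $T_{\rm ref}=1$, $\tau=10^{-3}$ and $\omega_c=0.6$ from [1], Proposition 1 guarantees a speed-up above $215$.

## VII. Conclusions

We determined, for long update intervals, how much MDS-coded caching gains from a joint design of the code and the list updates. Even MDS placements attain the limiting tradeoff among all codes, with the number of storage nodes set by the update rate. Replication together with one coded copy of the library attains the critical overhead up to $O(e^{-\Delta})$. Both theorems are asymptotic. They do not determine the adaptive optimum at small overheads, such as the overhead $3$ used in [1].

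## Appendix A: Proof of Lemma 3

Put $h=1/\Delta$, $\kappa=\Delta^6$ and $N=e^{\Delta-\gamma}-\kappa$, which is positive for large $\Delta$. Apply Lemma 2 with $\eta=h$ to the intensities $(1+h)\nu_i$. Let $\theta$ be the resulting threshold and $M$ the double sum in (3). We have $q\to1$ and $\sum_fx_f\le x+o(1)$. By compactness and Fatou's lemma, $M\ge\Psi(x)-o(1)$ uniformly over the placements.

Let $\phi=(\theta-D)^+$, and let $S^p$ be obtained by keeping each node of $S$ independently with probability $p$. Define
$$
V(S)=\theta\operatorname{Ein}(\kappa)+\int_0^1e^{-\kappa p}\,\mathbb E\phi(S^p)\frac{dp}p .
$$
The function $V$ is nondecreasing in $S$. Since $\phi\le\theta$, it is at least $\int_0^1\mathbb E\phi(S^p)\,dp/p$. Substituting $p=e^{-t}$ shows that $V(S)$ bounds the expected integral of $\phi$ over the entire future of the survivors of $S$. By (1) and (3),
$$
v:=\mathbb EV(P_{1+h})\le\theta\Delta-M+2h. \tag{5}
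$$

An adaptive rule may update when the cluster is unusually good, so we next show that $V$ is concentrated. Write $P=P_{1+h}$ and take $\lfloor1/p\rfloor$ disjoint $p$-thinnings of $P$. They are independent, and $\mathbb E[\phi(P^p)\mid P]$ is the conditional expectation of the average of $\phi$ over them. Its variance is therefore at most $1/(4\lfloor1/p\rfloor)\le p/2$. By Minkowski's inequality,
$$
\operatorname{Var}V(P)\le\Bigl(\int_0^\infty\frac{e^{-\kappa p}}{\sqrt{2p}}\,dp\Bigr)^2\le\frac2\kappa .
$$

Call an update *ordinary* if its list $S$ has $V(S)\le v+h$. By the strong Markov property, each ordinary update contributes at most $v+h$ in expectation to $\int\phi(L_t)\,dt$.

To bound the other updates, divide time into slots of length $h$. The nodes present at some time in a slot form a multiset distributed as $P$. A non-ordinary update can occur in the slot only if $V(P)>v+h$. Given the history up to the end of the slot, all such updates together contribute at most $h+V(P)$ in expectation. Their contribution per time unit is thus at most
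$$
\frac1h\,\mathbb E\bigl[(h+V(P))\mathbf 1\{V(P)>v+h\}\bigr]
\le\frac{2(h+v)}{\kappa h^3}+\frac2{\kappa h^2}=O(\Delta^{-2}).
$$
Since $\phi\ge\theta-D$, we obtain $\theta-\beta\le(v+h)/\Delta+O(\Delta^{-2})$. With (5), this gives $\Delta\beta\ge M-O(1/\Delta)$. ∎

## Appendix B: Proof of Lemma 4

Let $T_0,T_1,\dots$ be the intervals between updates, and put $w_0=1$ and $w_{r+1}=1-e^{-T_r}$. At an update, all previously listed anchors have left. The length of an interval does not depend on the arrivals during it. Given the earlier intervals, the number of anchors on list $r$ is therefore Poisson with mean $aw_r$. Hence, with i.i.d. unit exponential variables $\xi_r$,
$$
1-w_{r+1}=\min\Bigl\{\frac{\xi_r}{aw_r},\,e^{-t_{\min}}\Bigr\},\qquad
\mathbb E[T_r\mid w_r]\ge\gamma+\ln(aw_r).
$$

Since $w_r\ge1/a$,
$$
\Pr\{w_{r+1}<1/2\}\le e^{-a/4}+e^{-1/2}\Pr\{w_r<1/2\},
$$
so $\Pr\{w_r<1/2\}\le3e^{-a/4}$ for all $r$. It follows that $\mathbb Ew_r^{-2}=O(1)$, and then that $\mathbb E(1-w_r)^2=O(a^{-2})$. The Cauchy–Schwarz inequality gives $\mathbb Ew_r^{-1}=1+O(1/a)$, and the recursion yields $\mathbb E(1-w_r)\le1/a+O(a^{-2})$.

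We have $-\ln w\le(1-w)+(1-w)^2$ on $[1/2,1]$, and always $-\ln w_r\le\ln a$. Therefore $\mathbb ET_r\ge\gamma+\ln a-1/a-O(a^{-2})$, uniformly in $r$. The chain $(w_r)$ regenerates at $1/a$ with probability at least $e^{-a}$ in each step. The renewal-reward theorem now gives the claimed bound on the mean interval. ∎

## Appendix C: Proof of Lemma 5

If $Q<1$, then $T=0$ and both bounds hold. Assume $Q\ge1$ and put $\pi_j=\mathbb E(1-e^{-T})^j$, so that $\mathbb ET=\sum_{j\ge1}\pi_j/j$. Equivalently, $\pi_j$ is the probability that a $p$-thinning of the set has weight at least $1$, where $p=1-e^{-\xi}$ and $\xi$ is exponential with rate $j$.

Realize the thinning by giving each node a unit-rate Poisson clock and keeping the nodes that ring before $\xi$. Let $Y$ be the weight of all rings before $\xi$, counted with multiplicity. By lack of memory, $\Pr\{Y\ge r\}\ge\Pr\{Y\ge1\}^r\ge\pi_j^r$ for integers $r\geq 1$. Thus $Q/j=\mathbb EY\ge\pi_j/(1-\pi_j)$, that is,
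$$
\pi_j\le\frac Q{Q+j}. \tag{6}
$$
The case $j=1$ is the first claim. Also, with $\psi$ the digamma function,
$$
\sum_{j\geq1}\frac{Q}{j(Q+j)}=\gamma+\psi(Q+1)\le\gamma+\ln(Q+1).
$$

It remains to improve (6) when $Q_\ell>0$. If the kept nodes have weights $y_i$ with total $U\ge1$, then
$$
1\le\sum_{\rm heavy}y_i+2\sum_{\rm light}y_i(U-y_i).
$$
Taking expectations, with $\mathbb Ep\le1/j$ and $\mathbb Ep^2\le2/j^2$, gives $\pi_j\le(Q-Q_\ell)/j+4Q^2/j^2$. The slack in (6) is therefore at least $Q_\ell/j-5Q^2/j^2$. This is at least $Q_\ell/(2j)$ for $j\ge J:=\lceil10Q^2/Q_\ell\rceil$. Since $J\le11Q^2/Q_\ell$, the total saving is at least
$$
\sum_{j\ge J}\frac{Q_\ell}{2j^2}\ge\frac{Q_\ell}{2J}\ge\frac{Q_\ell^2}{22Q^2}.\qquad∎
$$

## Appendix D: Proof of Lemma 6

*Reduction to weights.* Suppose $\beta^*(Z\rho_0,\Delta)=0$. We prove the bounds for every $\rho>\rho_0$, and then let $\rho\downarrow\rho_0$.

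Give type $i$ the weight $y_i=\min\{1,s_i\rho/(Z\rho_0)\}$. A multiset of weight below $1$ has size below $Z\rho_0/\rho$. By subadditivity of entropy, its deficit is at least $Z(1-\rho_0/\rho)\min_fz_f>0$. Hence there are schemes for which the long-run expected fraction $\epsilon$ of time with listed weight below $1$ is arbitrarily small. From now on only weights matter. By adding nodes without changing the update times, we may assume $\sum_i\nu_iy_i=\rho$.

Let $\sigma$ be the mean weight of the light nodes in the cluster, and let $\lambda\le2\rho$ be the mean number of heavy nodes. Markov's inequality gives $\epsilon\ge e^{-2\rho}(1-\sigma)$. We may therefore assume $\sigma\ge1-1/\rho$.

*A comparison sequence.* Put $h=(\rho+1)^{-2}$, $u_0=0$ and $u_{r+1}=u_r+T_r+h$, where $T_r$ is the lifetime of the nodes present at $u_r$. If the rule makes no update in $(u_r,u_{r+1})$, its list has weight below $1$ during the last $h$ time units of that interval. This holds on every sample path, whether or not the rule is causal. The number $K$ of points $u_r$ in $[0,t]$ thus satisfies
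$$
\mathbb EK\le(1/\Delta+\epsilon/h)\,t+o(t). \tag{7}
$$

Let $\mathbb E_r$ condition on the nodes that arrived by $u_{r-1}$ and on their departures up to $u_r$, with $\mathbb E_0=\mathbb E$. This information determines $u_r$, so
$$
t\le\mathbb E\sum_{r<K}(\mathbb E_rT_r+h). \tag{8}
$$
Under this conditioning, the nodes present at $u_r$ consist of a known *remainder*, of weight below $1$, and *fresh* nodes distributed as $P_{w_r}$. Here $w_0=1$ and $w_{r+1}=1-e^{-T_r-h}$.

Their weight $Q$ and light weight $Q_\ell$ satisfy $\mathbb E_rQ\le w_r\rho+1$, $\mathbb E_rQ^2\le(w_r\rho+2)^2$ and $\mathbb E_rQ_\ell\ge w_r\sigma$. Lemma 5, with the Jensen and Cauchy–Schwarz inequalities, gives
$$
\mathbb E_r(1-w_{r+1})\ge\frac{e^{-h}}{\rho+2}, \tag{9}
$$
$$
\mathbb E_rT_r\le\gamma+\ln(w_r\rho+2)-\frac1{22}\Bigl(\frac{w_r\sigma}{w_r\rho+2}\Bigr)^2. \tag{10}
$$
Combining (7), (8) and (10), and letting $\epsilon\to0$, proves the first claim.

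Now let $\rho$ be large. For the second claim, it suffices by (7) to show that
$$
t\le\bigl(\gamma+\ln\rho-2/\rho+O(\rho^{-2})\bigr)\,\mathbb EK+1. \tag{11}
$$
If $\sigma\ge\rho/100$, consider $w_r<1/2$ and $w_r\ge1/2$ separately in (10). In both cases $\mathbb E_rT_r\le\gamma+\ln\rho-c$ for an absolute constant $c>0$, and (11) follows. We may thus assume $\sigma<\rho/100$, so that $\lambda\ge0.99\rho$.

*A bound for one interval.* Let $b_r\in\{0,1\}$ be the number of heavy nodes in the remainder. Let $g_r$ be the conditional probability that a heavy node present at $u_r$ is still present at $u_r+T_r$. Then $\mathbb E_rb_{r+1}\le g_r$. We claim that
$$
\mathbb E_rT_r\le\gamma+\ln\rho-\frac1\rho-(1-w_r)+\frac{b_r-g_r}8+O(\rho^{-2}). \tag{12}
$$
For $w_r<1/2$, this follows from (10), because $\ln(w_r+2/\rho)+1-w_r<-0.19$ for large $\rho$.

For $w_r\ge1/2$, drop the index $r$ and let $T'$ be the time until the last heavy node leaves, or $0$ if there is none. We bound the three terms of $T=T'+(T-T')^+-(T'-T)^+$.

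First, with $X$ Poisson of mean $w\lambda$,
$$
\mathbb ET'=\mathbb E\mathcal H_{X+b}\le\operatorname{Ein}(w\lambda)+2b/\lambda. \tag{13}
$$

Second, light nodes of total weight $U\ge1$ satisfy $\sum_iy_i(U-y_i)\ge1/2$. At time $-\ln p$, the surviving light weight is therefore at least $1$ with probability at most $2(\sigma+1)^2p^2$. Hence
$$
\mathbb E(T-T')^+\le\int_0^1e^{-w\lambda p}\,2(\sigma+1)^2p\,dp\le\frac{8(\sigma+1)^2}{\lambda^2}. \tag{14}
$$

Third, at most one heavy node is left at time $T$, so $\mathbb E(T'-T)^+=g$. Time $-\ln p$ lies in $[T,T')$ if exactly one fresh heavy node survives, of some type $i$, and all other survivors together weigh less than $1-y_i$. Markov's inequality gives
$$
g\ge\sum_{i:\,1/2<y_i<1}\int_0^1w\nu_ie^{-w\lambda p}\Bigl(1-\frac{(\sigma+1)p}{1-y_i}\Bigr)^+dp
=\sum_{i\ \rm heavy}\frac{\nu_i}\lambda\,\chi\Bigl(\frac{w\lambda(1-y_i)}{\sigma+1}\Bigr),
$$
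where $\chi(s)=\int_0^1(1-e^{-sv})\,dv$. This function is increasing and concave, with $\chi(0)=0$ and $\chi(5)\ge0.8$. Since $w\lambda/(\sigma+1)\ge10$ and $1-y_i<1/2$, we get $g\ge1.6\,\delta$, where
$$
\delta=\sum_{i\ \rm heavy}\frac{\nu_i}\lambda(1-y_i)=1-\frac{\rho-\sigma}\lambda\in[0,1/2].
$$
Consequently,
$$
\ln\lambda\le\ln(\rho-\sigma)+1.4\,\delta\le\ln(\rho-\sigma)+7g/8. \tag{15}
$$

Combining (1) and (13)–(15), and using $\ln w\le w-1$ and $2/\lambda\le1/8$, we obtain
$$
\mathbb ET\le\gamma+\ln\rho-(1-w)+\frac{b-g}8-\frac\sigma\rho+\frac{9(\sigma+1)^2}{\rho^2}+O(\rho^{-2}).
$$
The sum of the two terms containing $\sigma$ is decreasing on $[1-1/\rho,\rho/100]$. Its value at the left endpoint is $-1/\rho+O(\rho^{-2})$, which proves (12).

*Summation.* Since $b_0=0$ and $\mathbb E_rb_{r+1}\le g_r$, we have $\mathbb E\sum_{r<K}(b_r-g_r)\le0$. By (9),
$$
\mathbb E\sum_{r<K}(1-w_r)\ge\frac{e^{-h}}{\rho+2}\,\mathbb EK-1 .
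$$
Inserting (12) into (8) now gives (11). ∎
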